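# Multiple-set linear canonical analysis without fourth moments: an exact criterion for a simple coefficient and the critical exponent 12/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the fourth-moment assumption can be weakened in the asymptotic theory of a simple multiple-set canonical coefficient. Dimensions are fixed, second moments are finite and the covariance matrix is invertible. A necessary and sufficient condition for the usual normal limit is given. Root-$n$ consistency is shown to force tails of order at most $t^{-12/5}$ in every closed cone that avoids the directions along which the coefficient stays constant. For one-dimensional sets and almost every correlation matrix, the critical tail exponent is exactly $12/5$ for every interior coefficient and $8/3$ for the two extreme ones, whatever the number of sets. Finally, already with two sets, an interior coefficient can be asymptotically normal with a variance strictly larger than the finite value given by the delta method. This cannot happen for an extreme coefficient.

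## 1 Introduction

Multiple-set linear canonical analysis (MSLCA) describes the linear relations among $K\ge2$ random vectors through the eigenvalues of a block correlation operator, called canonical coefficients (Kettenring (1971)). Nkiet (2017) obtained the limit distribution of their estimators under finite fourth moments. The same assumption is made for two sets by Muirhead and Waternaux (1980) and Eaton and Tyler (1994), and for correlation matrices by Kollo and Neudecker (1993). Later refinements of the delta method, such as Pinelis and Molzon (2016) and Wei et al. (2025), need more moments. It is known that the nonlinear terms of a statistic require fewer moments than its linear term (Bhattacharya and Ghosh (1988)); for the quadratic part of a $U$-statistic, order $4/3$ suffices (Koroljuk and Borovskich (1994)). Necessary conditions are known for degenerate $U$-statistics (Giné and Zinn (1994)), for Student's statistic (Giné et al. (1997)), and for spectral statistics of large correlation matrices with independent coordinates (Li et al. (2024)). These results do not say how many moments a canonical coefficient needs.

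We answer this question for a simple coefficient and an invertible covariance matrix. In Section 2 we show that one observation moves the coefficient at first, second or third order, or not at all. The list stops at three because the quadratic form underlying MSLCA has Lorentzian signature. In Section 3 we find the order of magnitude of any polynomial of a sample mean, assuming only integrability, and deduce an exact criterion for the usual normal limit. Section 4 contains the lower bound $12/5$ on the tail exponent, valid in cones that avoid the directions with no effect on the coefficient. For one-dimensional sets and almost every correlation matrix there are no such directions, and a one-factor model attains the bound for each interior coefficient. Section 5 shows that the delta-method variance is the only possible variance of a centred normal limit for an extreme coefficient, but not for an interior one.

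## 2 Perturbation of a canonical coefficient by one observation

Let $X=(X_1,\dots,X_K)$ be a centred random vector in $\mathbb R^q=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_K}$. Throughout, $\mathbb E|X|^2<\infty$ and $V=\mathbb E(XX^T)$ is invertible. Here $|\cdot|$ is the Euclidean or Frobenius norm.

For a symmetric matrix $A$, let $\Phi(A)$ be its block-diagonal part. When $\Phi(A)$ is positive definite, let $\rho_1(A)\ge\dots\ge\rho_q(A)$ be the eigenvalues of $\Phi(A)^{-1/2}A\,\Phi(A)^{-1/2}-I$. The canonical coefficients are $\rho_i=\rho_i(V)$. They are invariant under invertible linear maps within the sets, so we take $\Phi(V)=I$. The operator of MSLCA is then $T=V-I$.

We fix $j$ such that $\rho=\rho_j$ is a **simple** eigenvalue of $T$, with unit eigenvector $\beta$. We call $\rho$ *extreme* if $j\in\{1,q\}$, and *interior* otherwise. Put $\lambda=1+\rho$. Then $0<\lambda<K$. Indeed, $\lambda=\mathbb E(\sum_k\beta_k^TX_k)^2\le K$, and equality would make all the $\beta_k^TX_k$ equal, contradicting the invertibility of $V$.

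Let $M=\lambda I-V$, with pseudo-inverse $M^+$. For symmetric $H$, define
$$N(H)=H-\lambda\Phi(H),\qquad \ell(H)=\beta^TN(H)\beta,\qquad f(H)=-\frac{\det(M-N(H))}{\det M_\perp}.$$
The subscript $\perp$ denotes compression of a matrix, or projection of a vector, to $\beta^\perp$. Since $\det(\lambda\Phi(A)-A)=\det\Phi(A)\prod_i(\rho-\rho_i(A))$, the polynomial $f$ satisfies
$$\rho_j(V+H)-\rho=(1+o(1))\,f(H)\qquad(H\to0).\tag{1}$$
For small $H$, with $N=N(H)$, the Schur complement formula gives
$$f(H)=\frac{\det(M_\perp-N_\perp)}{\det M_\perp}\Big[\ell(H)+(N\beta)_\perp^T(M_\perp-N_\perp)^{-1}(N\beta)_\perp\Big].\tag{2}$$
Thus $\ell$ is the linear part of $f$. We write $f_0=f-\ell$.

For $x\in\mathbb R^q$, put $w(x)=N(xx^T)\beta$ and $z(x)=\ell(xx^T)=\beta^Tw(x)$. With $a_k=\beta_k^Tx_k$, these are
$$w(x)_k=\Big(\sum_la_l-\lambda a_k\Big)x_k,\qquad z(x)=\Big(\sum_ka_k\Big)^2-\lambda\sum_ka_k^2.\tag{3}$$

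**Definition 2.1.** *The order $m(x)$ of a direction $x\ne0$ is the order of vanishing of $t\mapsto f(txx^T)$ at $t=0$. The direction is neutral if $m(x)=\infty$.*

By (1), $x$ is neutral exactly when $\rho_j(V+txx^T)=\rho$ for all small $t$.

**Theorem 2.1.** *For every $x\neq0$, $m(x)\in\{1,2,3,\infty\}$. The value $3$ is possible only if $K\ge3$ and $\rho$ is interior.*

*Proof.* Let $U$ be the $q\times K$ matrix whose $k$-th column equals $x_k$ in block $k$ and zero elsewhere. Then $N(xx^T)=UBU^T$, where $B=J-\lambda I_K$ and $J$ is the matrix of ones. The eigenvalues of $B$ are $K-\lambda>0$, once, and $-\lambda<0$, $K-1$ times. Hence any subspace on which the form $[a,b]=a^TBb$ vanishes identically has dimension at most one.

Put $a=U^T\beta$ and $D=U^TM^+UB$. The matrix $D$ is self-adjoint for $[\cdot,\cdot]$. For $H=txx^T$, the Neumann series turns the bracket in (2) into $\sum_{i\ge1}c_it^i$, with $c_i=[a,D^{i-1}a]$. So $m(x)$ is the first index with $c_i\ne0$, and
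$$c_1=[a,a]=z(x),\qquad c_2=[a,Da]=w(x)^TM^+w(x),\qquad c_3=[Da,Da].\tag{4}$$
If $a=0$, all the $c_i$ vanish. Suppose $a\ne0$ and $c_1=c_2=c_3=0$. The form then vanishes on the span of $a$ and $Da$. Hence $Da\in\mathbb Ra$, and all the $c_i$ vanish.

Now suppose only that $a\neq0$ and $c_1=c_2=0$. If $K=2$, the $B$-orthogonal complement of $a$ is $\mathbb Ra$, so again $Da\in\mathbb Ra$. If $\rho$ is extreme, $M^+$ is definite on $\beta^\perp$, so (4) gives $w(x)=0$ and the bracket in (2) is zero. In both cases $x$ is neutral. □

For Pearson's coefficient, the directions with $z(x)=0$ form the two lines that Pinelis and Molzon (2016) identify as the degenerate case. The next theorem produces directions in which the second-order effect vanishes as well.

**Theorem 2.2.** *Suppose that $\rho$ is not an integer and that $\beta_k\ne0$ for all $k$. Then there is an $x$ with $w(x)\neq0$ and $m(x)\ge2$. If $\rho$ is interior, there is an $x$ with $w(x)\ne0$ and $m(x)\ge3$.*

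*Proof.* The linear forms $b_k(v)=\beta_k^Tv_k$ are nonzero on $\beta^\perp$, and their sum vanishes there. Take any $v\in\beta^\perp$ for which all the numbers $b_k=b_k(v)$ are nonzero. We construct $x$ such that $w(x)$ is a nonzero multiple of $v$.

Relabel the sets so that $b_1=\max_kb_k>0$, and let $s=\lfloor\lambda\rfloor\le K-1$. For $\theta\in[0,1]$, put
$$a_1=\theta,\qquad c=\theta(1-\theta)/b_1,\qquad a_k=\tfrac12\big(1\pm\sqrt{1-4cb_k}\big)\quad(k\ge2),$$
with a fixed choice of exactly $s$ plus signs. Then $a_k(1-a_k)=cb_k$ for all $k$. The sum $\sum_ka_k$ is continuous in $\theta$ and goes from $s$ to $s+1$. It therefore equals $\lambda$ at some $\theta\in(0,1)$. At that point $c>0$ and no $a_k$ equals $1$.

Set $x_k=cv_k/(1-a_k)$. Then $\beta_k^Tx_k=a_k$, and (3) gives $w(x)=\lambda cv$. By (4), $c_1=0$ and $c_2=\lambda^2c^2\,v^TM^+v$. This proves the first assertion.

If $\rho$ is interior, $M^+$ is nondegenerate and indefinite on $\beta^\perp$. It remains to find a null vector $v$ of this form with all $b_k(v)\ne0$.

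Suppose $q\ge4$. Up to sign, the form is $|u|^2-|u'|^2$ in suitable coordinates, with $\dim u\ge2$. Each connected component of $\{|u|=|u'|=1\}$ is an analytic manifold spanning $\beta^\perp$. Each $b_k$ vanishes only on a subset of measure zero of this manifold, so $v$ exists.

Suppose $q=3$. Then $K=3$, since for $K=2$ the spectrum of $T$ is symmetric and its middle eigenvalue is $0$. Take any null vector $v=Mh\neq0$, so that $h^TMh=0$. The plane $v^\perp$ is spanned by $h$ and $\beta$, and the form $M$ vanishes on it. If $v_k=0$, this plane would contain the $k$-th coordinate vector, contradicting $M_{kk}=\rho\ne0$. Hence all $b_k(v)\neq0$. □

## 3 An exact criterion under second moments

### 3.1 Order of magnitude of a polynomial of a sample mean

In this subsection $Y$ is any integrable, centred, nonzero random vector in a Euclidean space, and $\overline Y_n$ is the mean of $n$ independent copies $Y_i$. Let $F$ be the linear span of the support of $Y$, and let $d=\dim F$. No nonzero linear form on $F$ is almost surely constant. By compactness, there is $\delta>0$ such that, for all unit $\theta\in F$,
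$$\mathbb E\big(\langle Y,\theta\rangle^2\wedge1\big)\ge\delta,\qquad \mathbb E\big(\langle Y_1-Y_2,\theta\rangle^2\wedge1\big)\ge\delta.\tag{5}$$
We replace the covariance of $Y$, which may not exist, by a scatter functional of the type studied by Maronna (1976) and Kent and Tyler (1991). Matrix normings built from truncated moments go back to Hahn and Klass (1980).

**Lemma 3.1.** *For $n>2d/\delta$ there is a positive definite operator $L_n$ on $F$ such that $\xi=L_n^{-1}Y$ satisfies*
$$n\,\mathbb E\frac{\xi\xi^T}{1+|\xi|^2}=I_F.$$
*Every such $L_n$ has all its eigenvalues larger than $1$, and, for unit $\theta\in F$,*
$$n\,\mathbb E(|\xi|^2\wedge1)\le2d,\qquad n\,\mathbb E(\langle\xi,\theta\rangle^2\wedge1)\ge1.\tag{6}$$

*Proof.* For $Q$ positive definite with eigenvalues $s_i$, the inequality $\log(1+sy)\ge(y\wedge1)\log(1+s)$ and (5) give
$$n\,\mathbb E\log(1+\langle Y,QY\rangle)-\log\det Q\ \ge\ \sum_i\big(2\log(1+s_i)-\log s_i\big).$$
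The left side is finite, and tends to infinity when an eigenvalue tends to $0$ or $\infty$. So it has a minimizer $Q$, and the stationarity equation is the stated identity with $L_n=Q^{-1/2}$. Taking the trace of the identity, and evaluating it at $\theta$, gives (6). An eigenvalue of $L_n$ at most $1$ would give $\mathbb E(|\xi|^2\wedge1)\ge\delta$, contradicting (6). □

**Definition 3.1.** *Fix such operators $L_n$ and put*
$$\mu_n=\mathbb E\big(Y;\,|L_n^{-1}Y|\le1\big),\qquad \mathcal E_n=\{\mu_n+n^{-1}L_nu:\ u\in F,\ |u|\le1\}.$$
*For a polynomial $g$, let $\|g\|_n=\max_{\mathcal E_n}|g|$.*

The ellipsoid $\mathcal E_n$ is deterministic. By (6) and the integrability of $Y$,
$$\mathbb P(|L_n^{-1}Y|>1)\le2d/n,\qquad \mu_n\to0.\tag{7}$$

**Theorem 3.1.** *Let $g$ be a polynomial and $\gamma>0$. Then $g(\overline Y_n)=O_P(n^{-\gamma})$ if and only if $\|g\|_n=O(n^{-\gamma})$. The same equivalence holds with $o_P$ and $o$.*

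The necessity part uses decoupling, a standard tool for anti-concentration of polynomials (e.g., Costello et al. (2006)).

*Proof.* Let $r\ge1$ bound the degree of $g$.

*Sufficiency.* Fix an integer $s$ and put $\xi_i=L_{sn}^{-1}Y_i$ for $i\le n$. By (6), all the $|\xi_i|$ are at most $1$ with probability at least $1-2d/s$. The centred sum of the truncated variables $\xi_i\mathbf 1_{|\xi_i|\le1}$ has second moment at most $2d/s$. Hence
$$|nL_{sn}^{-1}(\overline Y_n-\mu_{sn})|\le1$$
with probability at least $1-4d/s$. On this event $\overline Y_n$ lies in $\mathcal E_{sn}$ dilated by the factor $s$ about its centre. Equivalence of norms on polynomials of degree at most $r$ gives $|g(\overline Y_n)|\le C(d,r,s)\|g\|_{sn}$. As $s$ is arbitrary, both sufficiency statements follow.

*Necessity.* Let $\xi_i=L_n^{-1}Y_i$ and $S=nL_n^{-1}(\overline Y_n-\mu_n)$. We first show that, for some $c>0$ and all large $n$,
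$$\mathbb P\big(|\langle S,\theta\rangle+t|\ge c\big)\ge c\qquad\text{whenever }|\theta|^2+t^2=1.\tag{8}$$
For large $n$, all the $|\xi_i|$ are at most $1$ with probability at least $e^{-3d}$. The centred truncated sum has second moment at most $2d$. Thus $\mathbb P(|S|\le R)\ge e^{-3d}/2$ for a constant $R\ge1$. This proves (8) when $|\theta|\le1/(4R)$, because then $|t|\ge3/4$.

For $|\theta|>1/(4R)$, put $v=L_n^{-1}\theta/|\theta|$, $\eta_i=\langle Y_i,v\rangle$ and $h=\mathbb E((\eta_1-\eta_2)^2\wedge1)$. Since $|v|\le1$, (5) gives $h\ge\delta|v|^2$. Choose $R_0$ with $\mathbb P(|Y_2|\le R_0)\ge1/2$. On this event,
$$\eta_1^2\wedge1\le2\big((\eta_1-\eta_2)^2\wedge1\big)+2R_0^2|v|^2 .$$
Taking expectations and using (6), we get $1/(2n)\le2(1+R_0^2/\delta)h$. So $nh$ is bounded below by a positive constant.

Now $\int_0^1(1-\cos\omega y)\,d\omega\ge(y^2\wedge1)/7$. Hence some $\omega\in[0,1]$ satisfies $|\mathbb Ee^{i\omega\eta_1}|^2\le1-h/7$. The variable $W=(\langle S,\theta\rangle+t)/|\theta|$ differs from $\sum_i\eta_i$ by a constant, so $|\mathbb Ee^{i\omega W}|\le1-c'$ for a constant $c'>0$. On the other hand,
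$$|\mathbb Ee^{i\omega W}|\ge1-c'/2-2\,\mathbb P(|W|\ge c'/2).$$
Thus $\mathbb P(|W|\ge c'/2)\ge c'/4$, which completes the proof of (8).

Let $\Lambda$ be the symmetric $r$-linear form on $F\times\mathbb R$ associated with the homogeneous polynomial
$$(u,t)\mapsto t^r\,g\big(\mu_n+L_nu/(nt)\big).$$
Its operator norm satisfies $\|\Lambda\|\ge2^{-r/2}\|g\|_n$. Take $r$ independent samples of size $n$, let $S_1,\dots,S_r$ be the corresponding copies of $S$, and put $Z_i=(S_i,1)$. The polarization identity reads
$$r!\,\Lambda(Z_1,\dots,Z_r)=\sum_{\emptyset\ne I\subset\{1,\dots,r\}}(-1)^{r-|I|}\,|I|^r\,g(\overline Y_I),\tag{9}$$
where $\overline Y_I$, the mean of the samples indexed by $I$, is distributed as $\overline Y_{|I|n}$.

Choose unit vectors $e_2,\dots,e_r$ such that the linear form $\Lambda(\cdot,e_2,\dots,e_r)$ has norm $\|\Lambda\|$. By (8), the $(r-1)$-linear form $\Lambda(Z_1,\cdot,\dots,\cdot)$ has norm at least $c\|\Lambda\|$ with probability at least $c$. Repeating the argument conditionally for $Z_2,\dots,Z_r$ gives
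$$\mathbb P\big(|\Lambda(Z_1,\dots,Z_r)|\ge c^r2^{-r/2}\|g\|_n\big)\ge c^r.$$
By hypothesis, (9) is $O_P(n^{-\gamma})$, or $o_P(n^{-\gamma})$. The deterministic sequence $\|g\|_n$ must therefore obey the same bound. □

### 3.2 Rate of convergence and asymptotic distribution

From now on $Y=XX^T-V$. Let $\widehat V_n$ be the empirical covariance matrix of an i.i.d. sample, and let $\widehat\rho_n=\rho_j(\widehat V_n)$. This estimator is defined with probability tending to one. Since $\widehat V_n=V+\overline Y_n-\overline X_n\overline X_n^T$, (1) gives
$$\widehat\rho_n-\rho=(1+o_P(1))\big(f(\overline Y_n)+O_P(1/n)\big).\tag{10}$$
As $N(V)\beta=0$, we have $\ell(Y)=z(X)$. Put $\sigma^2=\mathbb Ez(X)^2\in[0,\infty]$.

The variable $z(X)$ equals $\beta^TZ\beta$, where $Z$ is the random operator in Theorem 3.2 of Nkiet (2017). When $\mathbb E|X|^4<\infty$, that theorem yields
$$\sigma^2<\infty\quad\text{and}\quad\sqrt n(\widehat\rho_n-\rho)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2).\tag{CLT}$$
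The following theorem needs second moments only.

**Theorem 3.2.**

*(i) For $0<\gamma\le1/2$, $\widehat\rho_n-\rho=O_P(n^{-\gamma})$ if and only if $\|f\|_n=O(n^{-\gamma})$.*

*(ii) If $\sqrt n(\widehat\rho_n-\rho)$ is tight, then $\sigma^2<\infty$, and each subsequential limit law is the convolution of $\mathcal N(0,\sigma^2)$ with a probability measure.*

*(iii) (CLT) holds if and only if $\sigma^2<\infty$ and $\sqrt n\,\|f_0\|_n\to0$.*

*Proof.* Part (i) follows from (10) and Theorem 3.1. By (10), we may replace $\widehat\rho_n-\rho$ by $f(\overline Y_n)$ in the other two parts.

For large $A$, put
$$I_i=\mathbf 1_{|Y_i|\le A},\qquad \Gamma_n=\frac1n\sum_{i=1}^nI_i\,\big(Y_i-\mathbb E(Y_1\mid I_1=1)\big).$$
Let $\mathcal F_n$ be generated by the variables $I_i$ and $(1-I_i)Y_i$, $i\le n$. Then $\overline Y_n-\Gamma_n$ is $\mathcal F_n$-measurable, and $\Gamma_n=O_P(n^{-1/2})$. The gradient of $f_0$ vanishes at $0$, so
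$$f_0(\overline Y_n)=f_0(\overline Y_n-\Gamma_n)+o_P(n^{-1/2}).\tag{11}$$
Given $\mathcal F_n$, the summands of $\Gamma_n$ with $I_i=1$ are i.i.d., bounded and centred. Therefore, almost surely,
$$\mathbb E\big(e^{it\sqrt n\,\ell(\Gamma_n)}\mid\mathcal F_n\big)\to e^{-t^2\sigma_A^2/2},\qquad \sigma_A^2=\mathbb P(I_1=1)\operatorname{var}(\ell(Y_1)\mid I_1=1).$$
By (11), $f(\overline Y_n)-\ell(\Gamma_n)$ is $\mathcal F_n$-measurable up to $o_P(n^{-1/2})$. Hence
$$\limsup_n\big|\mathbb Ee^{it\sqrt nf(\overline Y_n)}\big|\le e^{-t^2\sigma_A^2/2}.$$
Under tightness, the left side is at least $1/2$ for some $t\ne0$. Since $\sigma_A^2\to\sigma^2$ as $A\to\infty$, it follows that $\sigma^2<\infty$.

Whenever $\sigma^2<\infty$, we have $n\,\mathbb E\,\ell(\overline Y_n-\Gamma_n)^2=\sigma^2-\sigma_A^2$. Replace $\ell(\overline Y_n)$ by $\ell(\Gamma_n)$, use (11), condition on $\mathcal F_n$, and let first $n$ and then $A$ tend to infinity. This gives
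$$\mathbb Ee^{it\sqrt nf(\overline Y_n)}=e^{-t^2\sigma^2/2}\,\mathbb Ee^{it\sqrt nf_0(\overline Y_n)}+o(1).\tag{12}$$
In the setting of (ii), $\sqrt nf_0(\overline Y_n)$ is a difference of tight sequences, so (12) proves (ii). Formula (12) also shows that, when $\sigma^2<\infty$, (CLT) is equivalent to $f_0(\overline Y_n)=o_P(n^{-1/2})$. Theorem 3.1 then gives (iii). □

## 4 Critical tail exponents

### 4.1 A lower bound

**Theorem 4.1.** *Let $\mathcal C\neq\{0\}$ be a closed cone in $\mathbb R^q$, not necessarily convex, that contains no neutral direction. Let $m\in\{1,2,3\}$ be the largest order of a direction in $\mathcal C$.*

*(i) If $\widehat\rho_n-\rho=O_P(n^{-\gamma})$ with $0<\gamma\le1/2$, then, as $t\to\infty$,*
$$\mathbb P(X\in\mathcal C,\ |X|>t)=O\big(t^{-2m/(m-\gamma)}\big).$$
*In particular, root-$n$ consistency implies the bound $O(t^{-12/5})$.*

*(ii) If (CLT) holds, this probability is $o(t^{-4})$, $o(t^{-8/3})$ or $o(t^{-12/5})$ according as $m=1$, $2$ or $3$.*

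*Proof.* Let $f_i$, $i\geq1$, be the homogeneous part of $f$ of degree $i$. By compactness,
$$\kappa=\min_{x\in\mathcal C,\,|x|=1}\ \max_{1\le i\le m}|f_i(xx^T)|>0.$$
Fix $A>0$ and put $\varepsilon_n=An^{-\gamma/m}$. Suppose that, for infinitely many $n$,
$$\mathbb P(X\in\mathcal C,\ |Y|>n\varepsilon_n)>2d/n.\tag{13}$$
By (7), for these $n$ there is $x^{(n)}\in\mathcal C$ such that $y_n=x^{(n)}x^{(n)T}-V$ lies in $F$, $|y_n|>n\varepsilon_n$ and $|L_n^{-1}y_n|\le1$. With $e_n=y_n/|y_n|$, the ellipsoid $\mathcal E_n$ then contains the segment $\{\mu_n+te_n:|t|\le\varepsilon_n\}$.

We have $\mu_n\to0$. Since $n\varepsilon_n\to\infty$, we also have $e_n-x^{(n)}x^{(n)T}/|x^{(n)}|^2\to0$. So for large $n$, the polynomial $t\mapsto f(\mu_n+te_n)$ has a coefficient of some order $i_n\in\{1,\dots,m\}$ with absolute value at least $\kappa/2$. By equivalence of norms on univariate polynomials of degree at most $q$,
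$$\|f\|_n\ge c\,\varepsilon_n^{i_n}\ge cA^mn^{-\gamma},\tag{14}$$
where $c>0$ does not depend on $A$.

(i) For $A$ large, (14) contradicts Theorem 3.2(i). So (13) fails for all large $n$. Since $|Y|\ge|X|^2-|V|$, it follows that
$$\limsup_{t\to\infty}t^p\,\mathbb P(X\in\mathcal C,\ |X|>t)\le2d\,(2A)^{p/2},\qquad p=\frac{2m}{m-\gamma}.\tag{15}$$

(ii) If $m=1$, then $\kappa|x|^2\le|z(x)|$ on $\mathcal C$. Hence $\mathbb E(|X|^4;X\in\mathcal C)<\infty$, which suffices.

If $m\ge2$, take $\gamma=1/2$ and any $A>0$. When $i_n=1$, (14) gives $\|f\|_n\ge cAn^{-1/(2m)}$, which is impossible for large $n$ by Theorem 3.2(i). When $i_n\ge2$, the same coefficient appears in $t\mapsto f_0(\mu_n+te_n)$. Then $\|f_0\|_n\ge cA^mn^{-1/2}$, which is impossible for large $n$ by Theorem 3.2(iii). Thus (15) holds for every $A>0$. □

### 4.2 A one-factor model that attains the bound

We use two classical facts about a centred real variable $\zeta$ and an exponent $1<\alpha<2$ (Feller (1971), Kallenberg (2002)).

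- **(W1)** $n^{1-1/\alpha}\,\overline\zeta_n\to0$ in probability if and only if $\mathbb P(|\zeta|>t)=o(t^{-\alpha})$.
- **(W2)** If $\zeta$ is bounded below and $\mathbb P(\zeta>t)\sim ct^{-\alpha}$ with $c>0$, then $n^{1-1/\alpha}\,\overline\zeta_n$ converges in distribution to a stable law.

Given a direction $x$, rescale it so that $V-xx^T$ is positive definite. Let
$$X=\eta x+G,\qquad G\sim\mathcal N(0,V-xx^T),\tag{16}$$
where $\eta$ is centred, has variance $1$ and is independent of $G$. Then $X$ has covariance $V$ and a smooth positive density. Moreover, $\mathbb E|X|^p<\infty$ if and only if $\mathbb E|\eta|^p<\infty$.

**Theorem 4.2.** *In the model (16), let $m=m(x)$.*

*(i) If $m\in\{2,3\}$, then (CLT) holds if and only if $\mathbb P(|\eta|>t)=o(t^{-4m/(2m-1)})$. If $m=\infty$, then (CLT) always holds.*

*(ii) If $m<\infty$ and $\mathbb P(|\eta|>t)\sim ct^{-p}$ with $c>0$ and $2<p<4$, then $\widehat\rho_n-\rho=O_P(n^{-\gamma})$ with $\gamma=\min\{1/2,\ m(1-2/p)\}$.*

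*Proof.* We have $Y=(\eta^2-1)xx^T+Y^\circ$, where
$$Y^\circ=\eta(xG^T+Gx^T)+GG^T-\mathbb E(GG^T)$$
is centred and square integrable. Let $u_n$ be the sample mean of $\eta^2-1$. Since $u_n\to0$ and $\overline Y^\circ_n=O_P(n^{-1/2})$,
$$f(\overline Y_n)=f(u_nxx^T)+\ell(\overline Y^\circ_n)+o_P(n^{-1/2}).\tag{17}$$
The first term is zero if $m=\infty$. Otherwise it equals $c_mu_n^m(1+o_P(1))$ with $c_m\ne0$. Part (ii) follows from (10) and (W2) with $\alpha=p/2$.

If $m\ge2$, then $z(X)=\ell(Y^\circ)$, so $\sigma^2<\infty$. By (12) and (17), (CLT) is equivalent to $f(u_nxx^T)=o_P(n^{-1/2})$. For finite $m$, apply (W1) with $\alpha=2m/(2m-1)$. □

**Remark 4.1.** By Theorem 4.2(i), neutral directions must be excluded in Theorem 4.1: along them no moment beyond the second is needed. They exist as soon as some $p_k\ge2$, since any $x$ supported in block $k$ and orthogonal to $\beta_k$ is neutral.

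### 4.3 Case of one-dimensional sets

Here $p_1=\dots=p_K=1$, so that $V$ is a $K\times K$ correlation matrix. Consider the condition

**(G)** $\lambda$ is neither an integer nor an eigenvalue of a proper principal submatrix of $V$.

By interlacing, (G) implies that $\rho$ is simple.

**Theorem 4.3.** *For Lebesgue-almost every correlation matrix $V$, (G) holds for all $j$. Assume (G), and put*
$$(m,p_*)=(2,\ 8/3)\ \text{ if }j\in\{1,K\},\qquad (m,p_*)=(3,\ 12/5)\ \text{ if }1<j<K.$$
*Among centred laws with covariance $V$:*

*(i) Root-$n$ consistency of $\widehat\rho_n$ implies $\mathbb P(|X|>t)=O(t^{-p_*})$, and (CLT) implies $\mathbb P(|X|>t)=o(t^{-p_*})$.*

*(ii) There is a law with a smooth positive density and $\mathbb E|X|^{p_*}=\infty$ for which (CLT) holds with $\sigma^2>0$.*

*(iii) Let $2<p<p_*$. Some law with $\mathbb P(|X|>t)\asymp t^{-p}$ has $\widehat\rho_n-\rho=O_P(n^{-m(1-2/p)})$, and no such law has a faster polynomial rate.*

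*Proof.* Each case excluded by (G) lies in the zero set of a determinant or a resultant, which is a polynomial in the off-diagonal entries of $T$. We check that these polynomials are not identically zero.

For an integer $s$, $\det(T-sI)$ is nonzero at $T=0$ if $s\ne0$, and at $T=J-I$ if $s=0$. This also covers submatrices of size one. For a set $S$ of indices with $2\le|S|<K$, choose $T_S$ with simple nonzero eigenvalues. This is possible because the adjacency matrix of a path has simple spectrum and $J-I$ is invertible, so both properties are generic. Border $T_S$ by one column that is orthogonal to none of its eigenvectors, and set the other entries to zero. By strict interlacing, $T$ and $T_S$ have no common eigenvalue.

Now assume (G), and let $x\ne0$ have support $S$. The coefficient of $t^{|S|}$ in $\det(M-tN(xx^T))$ is
$$\lambda^{|S|-1}(\lambda-|S|)\,\det M_{S^c}\prod_{k\in S}x_k^2\ne0,$$
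with the empty determinant equal to $1$. So there is no neutral direction. Also, no $\beta_k$ vanishes, since otherwise $\lambda$ would be an eigenvalue of $V$ with row and column $k$ deleted. By Theorems 2.1 and 2.2, the largest order of a direction is therefore exactly $m$.

Theorem 4.1 with $\mathcal C=\mathbb R^K$ gives (i) and the second half of (iii). For the other assertions, use (16) with $m(x)=m$. Theorem 4.2(ii) gives the first half of (iii). For (ii), apply Theorem 4.2(i) with $\mathbb P(|\eta|>t)\sim t^{-p_*}/\log t$. We have $\sigma^2>0$ because $X$ has a density and, by (3) and $\lambda\neq1$, $z$ is a nonzero polynomial. □

**Remark 4.2.** An explicit instance of order three is
$$V=\frac1{105}\begin{pmatrix}105&-39&-25\\-39&105&-17\\-25&-17&105\end{pmatrix},\qquad \rho_2=\frac17,\qquad \beta\propto\begin{pmatrix}2\\5\\-9\end{pmatrix},\qquad x\propto\begin{pmatrix}45\\27\\5\end{pmatrix}.$$
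Here (G) holds for $j=2$, and $w(x)\propto(15,3,5)^T\propto Mh$ with $h=(-1,5,0)^T$. This vector is orthogonal to both $\beta$ and $h$, so $c_1=c_2=0$ in (4). If $\eta$ in (16) is a standardized Student variable with $\nu>2$ degrees of freedom, the middle coefficient satisfies (CLT) exactly when $\nu>12/5$.

## 5 The variance of a normal limit

By Theorem 3.2(ii), a normal limit of $\sqrt n(\widehat\rho_n-\rho)$ has variance at least $\sigma^2$. We now ask whether the inequality can be strict. The dimensions $p_k$ are again arbitrary.

### 5.1 Case of an extreme coefficient

**Theorem 5.1.** *If $\rho$ is extreme, the following are equivalent:*

*(a) $\sqrt n(\widehat\rho_n-\rho)$ has a centred normal limit, possibly degenerate;*

*(b) (CLT) holds;*

*(c) $\sigma^2<\infty$ and $\mathbb P(|w(X)|>t)=o(t^{-4/3})$.*

*Proof.* Each statement implies $\sigma^2<\infty$, by Theorem 3.2(ii) in the case of (a). The vector $\overline w_n=N(\overline Y_n)\beta$ is the sample mean of the centred vector $w(X)$. Its component along $\beta$ is $\ell(\overline Y_n)=O_P(n^{-1/2})$. By (2),
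$$f(\overline Y_n)=(1+o_P(1))\big(\ell(\overline Y_n)+Q_n\big),\qquad Q_n=(\overline w_n)_\perp^T\big(M_\perp^{-1}+o_P(1)\big)(\overline w_n)_\perp .$$
The matrix $M_\perp$ is definite. So, with probability tending to one, $Q_n$ has a fixed sign and $|Q_n|$ is comparable to $|(\overline w_n)_\perp|^2$. By (W1), the tail condition in (c) is equivalent to $Q_n=o_P(n^{-1/2})$. Thus (c) implies (b), which implies (a).

Under (a), $f_0(\overline Y_n)=Q_n+o_P(n^{-1/2})$. By (12), $\sqrt nQ_n$ converges to a law with a real characteristic function. This law is symmetric and is carried by a half-line with endpoint $0$. It is therefore the point mass at $0$, which gives (c). □

### 5.2 Case of an interior coefficient

**Theorem 5.2.** *Suppose that $\rho\ne0$ and that some neutral direction $x$ has $w(x)\ne0$. This is always the case when $K=2$ and the simple coefficient $\rho$ is nonzero and interior. Then, for every $\tau>0$, there is a centred law with covariance $V$ and a smooth positive density such that $0<\sigma^2<\infty$ and*
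$$\sqrt n(\widehat\rho_n-\rho)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2+\tau^2).$$

*Proof.* If $K=2$ and $\rho\ne0$, then $\lambda\in(0,2)$ is not an integer, and $T\beta=\rho\beta$ forces $\beta_1,\beta_2\ne0$. For interior $\rho$, Theorem 2.2 gives $x$ with $w(x)\ne0$ and $m(x)\ge3$. By Theorem 2.1, this $x$ is neutral.

*A second direction.* We find $y$ such that
$$z(y)=0,\qquad \kappa(y):=2\,w(x)^TM^+w(y)\ne0.$$
The vector $h=M^+w(x)$ is nonzero and orthogonal to $\beta$. The map $N$ is self-adjoint for the trace inner product, so the quadratic forms $z$ and $\kappa$ have matrices $N(\beta\beta^T)$ and $N(h\beta^T+\beta h^T)$. Since $\lambda\ne1$, $N$ is injective, and the two forms are linearly independent.

The nonzero form $z$ has mean zero under $\mathcal N(0,V)$, so it is indefinite. Write it as $|u|^2-|u'|^2$ in suitable coordinates $(u,u',u'')$. A quadratic form that vanishes whenever $|u|=|u'|$ has no cross terms, by sign changes, and no $u''$ part. Its values at unit vectors $u$ and $u'$ are opposite constants, so it is a multiple of $z$. Hence $y$ exists, and we write $\kappa=\kappa(y)$.

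The polynomial $f(uxx^T+vyy^T)$ in the real variables $u,v$ vanishes at $v=0$ and has no linear part. By (2),
$$f(uxx^T+vyy^T)=\kappa uv+O(u^2|v|+v^2).\tag{18}$$

*The law.* Put $A=\tau^2/\kappa^2$. Let $\eta$ and $\zeta$ be symmetric variables with $\eta\zeta=0$, whose squares take values in $\{0\}\cup(t_0,\infty)$ and satisfy
$$\mathbb P(\eta^2>t)=\frac1{t\log^2t},\qquad \mathbb P(\zeta^2>t)=\frac{4A\log t}{t^2}\qquad(t\ge t_0).$$
For $t_0$ large such variables exist, and $V-\mathbb E(\eta^2)xx^T-\mathbb E(\zeta^2)yy^T$ is positive definite. Let $G$ be an independent centred Gaussian vector with this covariance, and put $X=\eta x+\zeta y+G$. Then
$$Y=(\eta^2-\mathbb E\eta^2)xx^T+(\zeta^2-\mathbb E\zeta^2)yy^T+Y^\circ,$$
with $Y^\circ$ centred and square integrable. Since $z(X)=\ell(Y^\circ)$ and $X$ has a density, $0<\sigma^2<\infty$. Let $u_n$ and $v_n$ be the centred sample means of $\eta^2$ and $\zeta^2$. As in (17),
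$$f(\overline Y_n)=f(u_nxx^T+v_nyy^T)+\ell(\overline Y_n)+o_P(n^{-1/2}).\tag{19}$$

*The limit.* Truncate $\eta^2$ at $n/\log n$. The truncation changes the sample with probability $O(1/\log n)$. It removes from the expectation an amount equivalent to $1/\log n$. The truncated sample mean has variance $O(\log^{-3}n)$. Hence $u_n\log n\to-1$ in probability.

Truncate $\zeta^2$ at $t_n=\sqrt n\log^{3/4}n$. This changes the sample with probability $O(\log^{-1/2}n)$ and the expectation by $O(n^{-1/2}\log^{1/4}n)$. Moreover,
$$\mathbb E(\zeta^4;\zeta^2\le t_n)\sim A\log^2n,\qquad \mathbb E\big(z(X)\zeta^2;\zeta^2\le t_n\big)=o(\log n).$$
For the second relation, split the expectation at a large fixed value of $\zeta^2$ and apply the Cauchy–Schwarz inequality to the upper part. Since $t_n=o(\sqrt n\log n)$, Lindeberg's theorem gives
$$\Big(\sqrt n\,\ell(\overline Y_n),\ \frac{\sqrt n\,v_n}{\log n}\Big)\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{diag}(\sigma^2,A)\big).$$
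By (18) and (19),
$$\sqrt nf(\overline Y_n)=\sqrt n\,\ell(\overline Y_n)-\kappa\,\frac{\sqrt n\,v_n}{\log n}+o_P(1).$$
The result follows from (10), since $\kappa^2A=\tau^2$. □
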